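# Periodic Models of MITL Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** A satisfiable MITL formula need not have an ultimately periodic model. We determine how hard it is to decide whether it has one, over finitely variable continuous-time signals. If one proposition must be ultimately periodic and the others are left free, the problem is $\Sigma^1_1$-complete, hence as hard as satisfiability with punctual intervals. This follows from a characterization: a set of positive irrational numbers is the set of least periods that some MITL formula allows for one of its propositions if, and only if, it is $\Sigma^1_1$. In contrast, the problem is EXPSPACE-complete if the unknown period must be rational. It is also EXPSPACE-complete if every proposition must be ultimately periodic, each with a period of its own. For timed Büchi automata with silent transitions, the existence of an ultimately periodic accepted word is $\Sigma^1_1$-complete, and it is PSPACE-complete if the unknown period must be rational.

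## 1 Introduction

Real-time controllers are often built to repeat themselves: a schedule is computed for one cycle and then executed forever. In discrete time this is no restriction. Every satisfiable formula of Linear Temporal Logic (LTL) has an ultimately periodic model, and bounded verification rests on this fact. In continuous time the fact fails. Alur and Dill [1] already give a timed automaton in which a request occurs at every integer and each response must be faster than the previous one. The requests are periodic, but the responses cannot be.

The same happens in Metric Interval Temporal Logic (MITL) [2]. Bersani, Rossi and San Pietro [6] decide MITL by translating it into a discrete-time logic with clocks and asking an SMT solver for a lasso-shaped model. Only the clock regions need to repeat along such a lasso, and they exhibit a specification that has only aperiodic models. To test for actual periodicity, they force the clocks attached to chosen propositions to repeat exactly. A negative answer, which in their example takes more than twelve hours, covers only lassos up to a given length.

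This leaves the unbounded question, which we call *periodic satisfiability*. Given a formula $\phi$ and a set $O$ of observed propositions, does $\phi$ have a model that is ultimately periodic on $O$? It is natural to let $O$ be a proper subset of the propositions, since a specification usually has internal signals besides its inputs and outputs. The corresponding question for timed automata with silent transitions [5] is whether some accepted word is ultimately periodic.

This paper answers both questions. Throughout, signals are finitely variable, time diverges, and "periodic" means ultimately periodic.

| Requirement on the observed behavior | MITL | Timed automata |
|---|---|---|
| some period | $\Sigma^1_1$-complete | $\Sigma^1_1$-complete |
| a fixed irrational period | $\Sigma^1_1$-hard | $\Sigma^1_1$-hard |
| a fixed rational period | $\Sigma^0_1$-complete | $\Sigma^0_1$-complete |
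| some rational period | EXPSPACE-complete | PSPACE-complete |
| some period, nothing hidden | EXPSPACE-complete | PSPACE-complete |

By the first row, no bounded search is complete for periodic satisfiability, and neither is any other system of finite certificates. MITL bans punctual intervals because they make satisfiability $\Sigma^1_1$-complete [2]. Asking that one proposition be periodic, without naming the period, brings back that full complexity.

Our main theorem gives more precise information. Among sets of irrational numbers, those that arise as the least periods allowed by a formula are exactly the $\Sigma^1_1$ sets. For instance, there is a formula with constants $0$ and $1$ in which $p$ can be periodic, but only with least period $\pi$. For another formula the possible least periods are the positive transcendental numbers, and for a third they form a non-Borel set.

The proof looks at time modulo $1$. A formula can force the period to be irrational, and a finite-state test then forces any periodic sequence of events to become a rotation of the circle. A pair of points that is repeatedly narrowed by this rotation remembers the time at which it was created. That time can later be incremented, which gives exact unbounded counters.

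The closest undecidability results put an irrational constant into the language. Miller [14] allows it in the guards of timed automata, and Rabinovich [16] adds the modality "within $\tau$ time units" with $\tau$ irrational. In both cases the distance $\tau$ can be measured from instants chosen by the computation. Here all constants are integers, and a single fixed tick at the multiples of any irrational $\tau$ turns out to suffice. Jeandel and Vanier [12] characterize sets of periods by complexity classes in the different setting of tilings.

On the positive side, Krčál and Pelánek [13] decide whether a timed automaton has an accepting run under some sampling rate. In essence this gives decidability in the last row of the table. We go beyond it in two ways: hidden events may drift forever, and, when nothing is hidden, the propositions may have unrelated periods. Rosenmann [18] proves periodicity properties of the language of a timed automaton as a whole, and notes that its individual words may all be aperiodic.

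Sect. 2 defines the languages and the problems. Sect. 3 reduces counter machines to periodic satisfiability and proves the main theorem. Sect. 4 treats the decidable cases, and Sect. 5 concludes.

## 2 Languages

MITL formulae over a finite set $AP$ of propositions are given by
$$\phi ::= p \mid \neg\phi \mid \phi\wedge\phi \mid \phi\,\mathbf U_I\,\phi ,$$
where $I$ is a nonsingular interval with endpoints in $\mathbb N\cup\{\infty\}$, written in binary.

A *discontinuity* of a function on $\mathbb R_{\ge0}$ is an instant at which it is not locally constant. A *signal* is a function $M:\mathbb R_{\ge 0}\to 2^{AP}$ with finitely many discontinuities in each bounded interval. As in [6], $M,t\models\phi\,\mathbf U_I\,\psi$ if $\psi$ holds at some $t'\in t+I$ and $\phi$ holds throughout $(t,t')$. The signal is a *model* of $\phi$ if $M,0\models\phi$. We set $\mathbf F_I\phi=\top\,\mathbf U_I\,\phi$ and $\mathbf G_I\phi=\neg\mathbf F_I\neg\phi$. An omitted interval is $(0,\infty)$ for $\mathbf U$ and $\mathbf F$, and $[0,\infty)$ for $\mathbf G$.

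For $O\subseteq AP$, the *observation* of $M$ is the function $t\mapsto M(t)\cap O$. It has *period* $T>0$ if it takes the same value at $t$ and $t+T$ for all sufficiently large $t$. Unless it is eventually constant, the periods of a periodic observation are the multiples of a least one. The *spectrum* $\mathrm{Sp}(\phi,p)$ is the set of these least periods, for $O=\{p\}$, over all models of $\phi$.

A *timed automaton* has finitely many locations, some initial and some accepting, and finitely many clocks, initially $0$. Each edge carries a guard, a set of clocks to reset, and either a letter or the *silent* label. Guards are conjunctions of comparisons of clocks with natural numbers.

A run takes edges at times $0\le t_1\le t_2\le\cdots$. It is *accepting* if these times diverge and it visits accepting locations infinitely often. The non-silent letters of an accepting run, with their times, form a *trace*. A trace $(a_n,u_n)_n$ has period $T$ if, for some $k\ge1$, we have $a_{n+k}=a_n$ and $u_{n+k}=u_n+T$ for all large $n$. A finite trace has every period.

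We use the translation of MITL into timed automata [2, 8] in the following form. Here $K\geq1$ bounds the finite constants of $\phi$, and $M(t^+)$ is the value of $M$ just after $t$.

**Lemma 1.** *From $\phi$ one can compute a set $\Gamma\supseteq AP$ of formulae built with Boolean connectives, $\mathbf U$ and operators $\mathbf F_{(0,b)}$, and a timed automaton $\mathcal A_\phi$ without silent edges, with the following properties.*

1. *The traces of $\mathcal A_\phi$ are the words $\big((M(t_i),M(t_i^+)),t_i\big)_{i\ge1}$, where $M$ is a model of $\phi$ and $0=t_1<t_2<\cdots$ is any divergent sequence containing the discontinuities of the truth values of all formulae of $\Gamma$.*
2. *There are $O(|\phi|K)$ clocks, locations are strings of length $O(|\phi|K)$, and edges can be recognized in time polynomial in $|\phi|K$.*

*Proof.* By the rewriting rules of [8] (see also [11]), $\phi$ is equivalent to a formula that uses only the listed operators and has $O(|\phi|K)$ distinct subformulae. These subformulae and $AP$ form $\Gamma$. At $t_i$ the automaton guesses their values at $t_i$ and on $(t_i,t_{i+1})$. Boolean connectives are checked locally, and $\mathbf U$ by the usual tableau rules and Büchi conditions.

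Consider $\theta=\mathbf F_{(0,b)}\psi$. If $\psi$ holds on $(t_i,t_{i+1})$, then $\theta$ holds on $[t_i,t_{i+1})$. Otherwise, let $j>i$ be least such that $\psi$ holds at $t_j$ or just after it, with $t_j=\infty$ if there is none. Then:

- $\theta$ holds at $t_i$ iff $t_j-t_i<b$;
- $\theta$ holds throughout $(t_i,t_{i+1})$ iff $t_j-t_i\le b$;
- $\theta$ fails throughout $(t_i,t_{i+1})$ iff $t_j-t_{i+1}\ge b$.

Among the pending constraints on $t_j$, only the oldest upper bound and the newest lower bound matter. So two clocks check them all, as in [3]. ∎

Let $\mathcal A_{\phi,O}$ be obtained by restricting the letters to $O$ and making silent every edge, except the first, that is not taken at a discontinuity of the observation. Its traces encode the observations of the models of $\phi$, and the encoding preserves periods. Hence upper bounds pass from automata to formulae, and undecidability passes from formulae to automata.

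Finally, a set $S$ of positive irrationals is $\Sigma^1_1$ if membership of $x$ in $S$ can be written as an arithmetical condition preceded by existential quantifiers over reals and integer sequences. We use Kleene's normal form [17]. It states that $S$ is $\Sigma^1_1$ iff there is a terminating algorithm $R$, which reads a finite sequence of natural numbers and may compare $x$ with rationals, such that
$$x\in S\iff R\text{ accepts all prefixes of some infinite sequence.}$$
We take $S$ to be given by $R$. The existence of such an infinite sequence is a $\Sigma^1_1$-complete problem already for primitive recursive $R$ that ignore $x$.

## 3 Reduction of Counter Machines to Periodic Satisfiability

The reduction goes through an automaton that stores and compares times modulo $1$.

### 3.1 Pulses and Phases

Let $\mathbb T=\mathbb R/\mathbb Z$. For $a,b\in\mathbb T$, let $(a,b)$ be the open arc from $a$ to $b$ in the positive direction, empty if $a=b$. A *train* is a divergent sequence $0=t_0<t_1<\cdots$ of *pulses*, some of which are *marked*, but never two consecutive ones. The *phase* of pulse $n$ is $s_n=t_n\bmod 1$.

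A signal *displays* a train if:

- proposition $g$ holds exactly at the pulses;
- proposition $p$ holds exactly at the pulses and on the intervals $(t_n,t_{n+1})$ with $n$ marked.

The positive discontinuities of $p$ are then $t_1,t_2,\dots$, and the marks can be read from $p$. So $p$ has period $T$ iff there is $k\ge1$ such that, for all large $n$, we have $t_{n+k}=t_n+T$ and pulses $n$ and $n+k$ are both marked or both unmarked. We then say that the train has period $T$.

A *phase automaton* is a nondeterministic Büchi automaton with finitely many registers over $\mathbb T$, initially $0$. It makes one transition per pulse. At pulse $n$ it sees whether the pulse is marked, and it sees the equalities and the cyclic order among $s_n$ and the registers. It may then overwrite some registers with $s_n$.

The next lemma combines two known devices. A clock that is reset whenever it reaches $1$ preserves its phase [10], and phases of clocks behave like registers over ordered data [9].

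**Lemma 2.** *From a phase automaton $\mathcal B$ one can compute a formula $\phi_{\mathcal B}$, with no finite constants other than $0$ and $1$, such that every model of $\phi_{\mathcal B}$ displays a train accepted by $\mathcal B$, and every accepted train is displayed by a model.*

*Proof.* We use a proposition $m$ for marks and two propositions for each register $r$. Proposition $a_r$ says that $r$ is overwritten now, and $w_r$ says that the current time is congruent to the old value of $r$. Let $e=g\vee\bigvee_r w_r$.

The formula requires that $g$ and all $a_r$, but no $w_r$, hold at time $0$, and that $m$ and the $a_r$ hold only together with $g$. It also contains
$$\mathbf G\mathbf F g\;\wedge\;\mathbf G\Big(\big(e\Rightarrow(\neg e)\,\mathbf U\,e\big)\wedge(g\Rightarrow p)\wedge(m\Rightarrow p\,\mathbf U\,g)\wedge\big(g\wedge\neg m\Rightarrow(\neg p)\,\mathbf U\,g\big)\Big).$$
By finite variability, the instants of $e$ form a divergent sequence. So do those of $g$, and $p$ has the required shape.

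For each register we add
$$\mathbf G\Big(a_r\vee w_r\;\Rightarrow\;\mathbf G_{(0,1)}\neg w_r\wedge\big(\mathbf F_{(0,1)}a_r\vee\mathbf F_{(0,1]}w_r\big)\Big).$$
Suppose that $a_r\vee w_r$ holds at $t$. Its next occurrence is then either an overwrite in $(t,t+1)$, without $w_r$, or an occurrence of $w_r$ at $t+1$. By induction, $w_r$ holds at $t>0$ iff $t$ is at integer distance from the last overwrite of $r$ before $t$. Conversely, this interpretation satisfies the conjunct.

At a pulse $t_n>0$, let $d_r\in(0,1]$ be the time since the last earlier occurrence of $a_r\vee w_r$. The value of $r$ is $s_n-d_r$, and $d_r=1$ iff $w_r$ holds at $t_n$. The order of the numbers $d_r$, with ties, is given by the order of these last occurrences. A finite automaton that reads the propositions at the instants of $e$ can maintain this order, and therefore knows everything that $\mathcal B$ sees.

So an ordinary Büchi automaton $\mathcal D$ can check that no two consecutive pulses are marked and that the overwrites are those of an accepting run of $\mathcal B$. We describe a run of $\mathcal D$ with one more proposition per state. The formula $(\neg e)\,\mathbf U\,(e\wedge\psi)$ expresses "$\psi$ holds at the next step", and $\mathbf G\mathbf F$ expresses acceptance. ∎

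### 3.2 Forcing a Rotation

A periodic train may have any number of pulses per period, placed in any way. One test removes this freedom. A sequence $\sigma_0,\sigma_1,\dots$ in $\mathbb T$ *passes the rotation test* if $\sigma_0\ne\sigma_1$, $\sigma_1\ne\sigma_2$, and
$$\sigma_n\in(\sigma_0,\sigma_1)\iff\sigma_{n+1}\in(\sigma_1,\sigma_2)\qquad\text{for all }n\ge2 .$$
A phase automaton can run this test with three registers. Every sequence with a constant nonzero difference passes it.

**Lemma 3.** *Suppose that $(\sigma_n)$ passes the rotation test, and that $\sigma_{n+k}=\sigma_n+T$ for all large $n$, where $k\geq 1$ and $T$ is irrational. Then $\sigma_{n+1}-\sigma_n=\sigma_1-\sigma_0$ for all large $n$.*

*Proof.* Fix a large $n$ and let $d=\sigma_{n+1}-\sigma_n$. The points $\sigma_{n+jk}=\sigma_n+jT$, for $j\ge0$, are dense in $\mathbb T$. Each of them is followed in the sequence by its translate by $d$. By the test, the arcs $(\sigma_0+d,\sigma_1+d)$ and $(\sigma_1,\sigma_2)$ agree on a dense set. Both have distinct endpoints, so they are equal, and $\sigma_0+d=\sigma_1$. ∎

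### 3.3 Pointers and Counters

A *pointer* consists of an open arc, held in two registers, and a bit that selects one end of the arc. A pulse whose phase lies in the arc is a *hit*. On a hit, the selected end is replaced by that phase and the bit is flipped. Other pulses leave the pointer unchanged.

The pointer with *origin* $o\in\mathbb N$ starts after pulse $o+1$, with the arc $(s_o,s_{o+1})$ and its first end selected. For $n>o$, let $A_o(n)$ be its state after pulse $n$.

**Lemma 4.** *Let $\alpha$ be irrational, and suppose that $s_{n+1}=s_n+\alpha$ for all $n\ge n_0$. Let $o,o'\ge n_0$.*

1. *For $n>o$, the state $A_{o+1}(n+1)$ is $A_o(n)$ rotated by $\alpha$, with the same bit.*
2. *The pointer with origin $o$ is hit infinitely often, and the closures of its arcs shrink to a point $\xi_o$. Moreover, $\xi_{o+1}=\xi_o+\alpha$.*
3. *For $n>\max(o,o')$, we have $A_o(n)=A_{o'}(n)$ iff $o=o'$.*

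*Proof.* Item 1 follows by induction on $n$, since the update rule commutes with rotations.

For item 2, the arcs are nonempty and nested, and every tail of $(s_n)$ is dense. So there are infinitely many hits. If the intersection of the closed arcs had nonempty interior, a later phase would fall in that interior. It would be a hit and become an endpoint, which is impossible. The equation for $\xi_{o+1}$ follows from item 1.

For item 3, pointers that are equal after pulse $n$ stay equal. Then $\xi_o=\xi_{o'}$, so $(o-o')\alpha$ is an integer and $o=o'$. ∎

The automaton cannot add $\alpha$ to an old phase. It can nevertheless *advance* a pointer from origin $o$ to origin $o+1$, under the hypothesis of Lemma 4.

To do so, it waits for the next two hits, at pulses $n<n'$. They replace different ends, so the ends of $A_o(n')$ are $s_n$ and $s_{n'}$. As the phases $s_{n+1}$ and $s_{n'+1}$ arrive, it stores them in two spare registers. By Lemma 4(1), they are the corresponding ends of $A_{o+1}(n'+1)$, whose bit is that of $A_o(n')$. After pulse $n'+1$ the automaton continues with this new pointer, and the two old registers become the spare ones.

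We use nondeterministic *counter machines* with two parameters, an irrational $\alpha\in(0,1)$ and an integer $N\ge2$. The instructions on a counter $c$ are:

- the *load* $c:=N$;
- increment, and decrement, which blocks if $c=0$;
- the test $c=0$;
- the test $\{c\alpha\}<\alpha$, where $\{\cdot\}$ denotes the fractional part.

A computation is *recurrent* if it visits a distinguished state $q$ infinitely often. A machine is *renewing* if, on every path of its control graph from the initial state, each counter is loaded before its first use and also between any two visits to $q$. Renewal deals with the prefix of a periodic train, about which Lemma 3 says nothing.

A train is *$(\alpha,N)$-regular from $n_0$* if $s_{n+1}=s_n+\alpha$ for all $n\ge n_0$, and the marked indices from $n_0$ on are those of one residue class modulo $N$.

**Lemma 5.** *From a renewing machine $\mathcal C$ one can compute a phase automaton $\mathcal B_{\mathcal C}$ such that, for all parameters $(\alpha,N)$:*

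1. *if $\mathcal C$ has a recurrent computation from its initial state, then $\mathcal B_{\mathcal C}$ accepts every train that is $(\alpha,N)$-regular from $0$;*
2. *if $\mathcal B_{\mathcal C}$ accepts a train that is $(\alpha,N)$-regular from some $n_0$, then $\mathcal C$ has a recurrent computation from some configuration.*

*Proof.* A counter with value $c$ is represented by three pointers $X,Y,Z$ with origins $o$, $o+1$ and $o+c$, for some $o$. The automaton updates all pointers at every pulse. Meanwhile it follows the control graph of $\mathcal C$, one instruction at a time, and accepts if it visits $q$ infinitely often.

- *Load.* Wait for a marked pulse $o$. Start $X$ at $o$, $Y$ at $o+1$, and $Z$ at the next marked pulse.
- *Increment.* Advance $Z$.
- *Decrement.* Reject if $X=Z$. Otherwise advance $X$ and $Y$.
- *Zero test.* Check whether $X=Z$.
- *Test $\{c\alpha\}<\alpha$.* Answer yes if $Z=X$, and no if $Z=Y$. Otherwise wait until the three closed arcs are pairwise disjoint, and answer yes iff they occur in the cyclic order $X,Z,Y$.

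Suppose that the train is regular from $n_0$ and that a load of the counter begins after that point. The load produces the value $N$. By Lemma 4 and the description of advancing, every later load, increment, decrement and zero test on this counter terminates and is correct.

For the last test, the first two cases are $c=0$ and $c=1$. In the remaining case the arcs of $X,Y,Z$ shrink to the distinct points $\xi_o$, $\xi_o+\alpha$ and $\xi_o+c\alpha$. So the wait ends, and the arcs are then in the cyclic order of these points. The answer is yes iff $\xi_o+c\alpha\in(\xi_o,\xi_o+\alpha)$, as required.

Taking $n_0=0$ proves item 1. For item 2, take a visit to $q$ after pulse $n_0$. By the next visit every counter has been loaded. The pointers of a counter are affected only by the train and by instructions on that counter. So at the second visit every counter has a well-defined value, and from then on the run follows a computation of $\mathcal C$. ∎

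### 3.4 Correctness

Lemma 5(2) gives no control over the starting configuration, so the machine must be sound from all of them.

**Lemma 6.** *From a $\Sigma^1_1$ set $S$ of positive irrationals one can compute a renewing machine $\mathcal C_S$ for which the following are equivalent, for all parameters $(\alpha,N)$:*

1. *$N\alpha\in S$;*
2. *$\mathcal C_S$ has a recurrent computation from its initial state;*
3. *$\mathcal C_S$ has a recurrent computation from some configuration.*

*Proof.* We have $\{j\alpha\}<\alpha$ iff $\lfloor j\alpha\rfloor=\lfloor(j-1)\alpha\rfloor+1$. Hence
$$\lfloor c\alpha\rfloor=\#\{\,j : 1\le j\le c,\ \{j\alpha\}<\alpha\,\},$$
and a machine can compute this number. For positive integers $a,b$ we have $N\alpha<a/b$ iff $\lfloor bN\alpha\rfloor<a$, so it can compare $N\alpha$ with any rational. Counter machines simulate Turing machines [15], so it can run the algorithm $R$ that defines $S$ on $x=N\alpha$.

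Fix a computable bijection between $\mathbb N$ and the finite sequences, with $0$ coding the empty sequence. The machine first loads a counter $u$, empties it, and goes to $q$. From $q$, with $u$ coding a sequence $w$, it performs the following round.

- Load and empty all other counters, move $u$ into one of them, and then load and empty $u$.
- Guess a number $a$, and block unless $R$ accepts every prefix of $wa$.
- Put the code of $wa$ in $u$ and return to $q$.

This machine is renewing. If $N\alpha\in S$, guessing the terms of a witnessing sequence gives a recurrent computation from the initial state. Conversely, consider any recurrent computation. The sequences coded by $u$ at successive visits to $q$ extend one another. Their union is an infinite sequence all of whose prefixes are accepted by $R$, so $N\alpha\in S$. ∎

We can now characterize the irrational spectra.

**Theorem 1.** *A set $S$ of positive irrational numbers is the spectrum $\mathrm{Sp}(\phi,p)$ of some MITL formula $\phi$ if, and only if, it is $\Sigma^1_1$. The formula can be computed from $S$, its finite constants are $0$ and $1$, and $p$ is not eventually constant in any of its models.*

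*Proof.* A number $T$ belongs to $\mathrm{Sp}(\phi,p)$ iff $\mathcal A_{\phi,\{p\}}$ has an accepting run whose trace has period $T$ but has no period $T/k$ with $k\ge2$. This is an arithmetical condition on $T$ and the run, so spectra are $\Sigma^1_1$.

Conversely, let $S$ be $\Sigma^1_1$. Let $\mathcal B$ be a product of phase automata that checks four conditions:

- (a) the pointer with origin $0$ is hit infinitely often;
- (b) the phases of all pulses pass the rotation test;
- (c) infinitely many pulses are marked, and their phases pass the rotation test;
- (d) $\mathcal B_{\mathcal C_S}$ accepts.

Let $\phi=\phi_{\mathcal B}\wedge\mathbf G(g\Rightarrow\mathbf F_{(0,1)}g)$. The second conjunct says that consecutive pulses are less than $1$ apart. Every model displays a train, so $p$ is never eventually constant.

Let $T\in S$. Choose $N\ge2$ with $\alpha=T/N<1$, let $t_n=n\alpha$, and mark the indices divisible by $N$. Condition (a) holds by Lemma 4. Conditions (b) and (c) hold because the phases have constant nonzero differences. Condition (d) holds by Lemmas 5 and 6. By Lemma 2 some model of $\phi$ displays this train, and in it $p$ has least period $T$.

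Now take any model of $\phi$ in which $p$ has a period $T'$, and consider the train it displays. The phase of a hit lies outside all later arcs of the pointer. So by (a) the train has infinitely many different phases, and $T'$ is irrational.

By (b) and Lemma 3, the gaps $t_{n+1}-t_n$ are eventually congruent modulo $1$. They lie in $(0,1)$, so they are eventually equal to one number $\alpha$. This number is irrational, because $T'$ is a multiple of it.

By (c) and Lemma 3, the distances between successive marked pulses are also eventually congruent modulo $1$. They are eventually integer multiples of $\alpha$, and distinct multiples of $\alpha$ are not congruent. So they eventually equal $N\alpha$ for one integer $N\ge2$.

Thus the train is $(\alpha,N)$-regular from some point on, and the least period of $p$ is $N\alpha$. By (d) and Lemmas 5 and 6, $N\alpha\in S$. ∎

### 3.5 Complexity

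**Theorem 2.**

1. *Periodic satisfiability of MITL is $\Sigma^1_1$-complete, even with one observed proposition and finite constants $0$ and $1$. So is the existence of a periodic trace of a timed automaton with silent edges.*
2. *For every fixed irrational $T>0$, both problems are $\Sigma^1_1$-hard when the period is required to be $T$.*
3. *For every fixed irrational $T>0$, it is $\Sigma^1_1$-hard to decide whether a formula has a model in which $g$ holds exactly at $0,T,2T,\dots$. It is likewise $\Sigma^1_1$-hard to decide whether a timed automaton with silent edges has the trace $(a,0)(a,T)(a,2T)\cdots$.*

*Proof.* For membership in item 1, quantify existentially over a run and a period.

For hardness, take a primitive recursive $R$ that ignores $x$. The set $S$ it defines is either empty or consists of all positive irrationals, and deciding whether the second case holds is $\Sigma^1_1$-hard. Consider the formula of Theorem 1. In the first case it has no model in which $p$ is periodic. In the second it has one for every irrational period. This proves items 1 and 2 for formulae.

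For item 3, apply Lemma 2 to $\mathcal B_{\mathcal C_S}$, extended with a check that exactly the even indices are marked. With these marks, the train $t_n=nT$ is $(\{T\},2)$-regular from $0$. By Lemmas 5 and 6, it is accepted iff $S\neq\emptyset$.

The statements on automata follow by passing to $\mathcal A_{\phi,\{p\}}$ and $\mathcal A_{\phi,\{g\}}$. ∎

A prescribed rational period is a punctual constraint, and it leads to undecidability for the classical reason [2]. We record this case because its degree is different.

**Proposition 1.** *For every fixed rational $T>0$, the two problems of Theorem 2(1) are $\Sigma^0_1$-complete when the period is required to be $T$.*

*Proof.* Let $T=a/b$ with positive integers $a,b$. The times in a trace of period $T$ have finitely many residues modulo $1/b$. Some increasing bijection of $\mathbb R_{\ge0}$ that commutes with adding $1/b$ makes all these times rational. It maps accepting runs to accepting runs and preserves the period $T$. So it suffices to enumerate the words of period $T$ with rational times. Each of them is defined by a timed automaton with rational constants, and can be tested by an emptiness check [1].

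For hardness, observe that in a train of period $1$ the phases eventually go round a fixed finite set $D$ in cyclic order. A register holding a point of $D$ can be moved to the next point: wait until the input equals the register, and store the following input.

Represent a counter by two registers, its value being the number of such moves from the first to the second. It is cleared by overwriting both. A decrement moves the first register. An increment moves the second, and rejects if the two become equal.

Given a deterministic two-counter machine, let a phase automaton simulate it again and again from cleared counters, accepting if infinitely many simulations halt. If it accepts a train of period $1$, the late simulations are exact, so the machine halts. If the machine halts, the unmarked train $t_n=n/k$ is accepted for all large $k$, in particular for large multiples of $b$. So the machine halts iff some accepted train has period $1/b$. Apply Lemma 2 and multiply all constants by $a$. ∎

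## 4 Decidable Cases

We now leave the period unknown but require it to be rational. The observed events then use finitely many phases, while hidden events may use infinitely many. We detect forced drift by cycles of order constraints, in the spirit of [7, 13].

### 4.1 Types and Constraint Graphs

Fix a timed automaton with constants at most $K$. Add a clock $z$ that is never reset and a clock $y$ that every edge resets. *Position* $i$ of a run is the moment just after its $i$-th edge, with $t_0=0$. Let $\rho_i(x)$ be the time of the last reset of $x$ up to position $i$, or $0$ if there is none. In this section the *phase* of $x$ at $i$ is the number $\{\rho_i(x)\}\in[0,1)$.

The *type* of position $i$ consists of:

- the location;
- the numbers $\min(\lfloor t_i\rfloor-\lfloor\rho_i(x)\rfloor,K+1)$, for all clocks $x$;
- the order of the phases of the clocks, with ties.

The *move* from $i$ to $i+1$ consists of the edge, the *jump* $j_{i+1}=\min(\lfloor t_{i+1}\rfloor-\lfloor t_i\rfloor,K+1)$, and the place of $\{t_{i+1}\}$ among the phases at $i$. When the edge is taken, clock $x$ has the value
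$$\big(\lfloor t_{i+1}\rfloor-\lfloor\rho_i(x)\rfloor\big)+\big(\{t_{i+1}\}-\{\rho_i(x)\}\big),$$
whose second term lies in $(-1,1)$. So a type and a move determine whether $t_{i+1}\ge t_i$, whether the guard holds, and the next type. The types and the legal moves form a finite graph $\mathcal G$, a variant of the region graph. In it no phase is ever placed below that of $z$.

The *constraint graph* of a path of $\mathcal G$ has a vertex $(i,x)$ for each position and clock. The path asserts three kinds of relations between their phases:

- the order recorded in each type;
- the comparisons between $(i+1,y)$ and the vertices $(i,x)$ recorded in each move;
- the equality of $(i,x)$ and $(i+1,x)$ when $x$ is not reset.

An equality gives two opposite *weak* arcs. A strict inequality gives a *strict* arc toward the larger phase. If the $i$-th edge is not silent, we also put a weak loop on $(i,y)$ and call it *visible*.

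A *solution* is a map $f$ from the vertices to $[0,1)$ that satisfies these relations and is $0$ on all vertices $(i,z)$. Every path has a rational solution: choose values for its first type, and then choose each new phase in the prescribed place. For a path from an initial type, any solution yields a run along the same edges, with
$$t_i=j_1+\dots+j_i+f(i,y). \tag{1}$$

A *cycle* of $\mathcal G$ is a closed path, not necessarily simple. It is *good* if it is reachable from an initial type, visits an accepting location, and has a positive jump. The *folded graph* $H(\gamma)$ of a cycle $\gamma$ is its constraint graph with the first and last positions identified. The cycle is *steady* if no closed walk of $H(\gamma)$ contains both a strict arc and a visible loop.

**Lemma 7.** *A closed walk of $H(\gamma)$ that contains a strict arc visits every position.*

*Proof.* A closed walk that misses a position lifts to a closed walk in the constraint graph of $\gamma\gamma$. That graph has a solution, so the walk has no strict arc. ∎

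### 4.2 Correctness

Let $D\subset[0,1)$ be finite, with $0\in D$. Its *cells* are the points of $D$ and the maximal open intervals of $[0,1)\setminus D$.

**Lemma 8.** *Every accepting run has positions $i<i'$, with $t_{i'}-t_i$ as large as desired, such that:*

1. *the moves between them form a good cycle $\gamma$;*
2. *each clock has its phases at $i$ and at $i'$ in the same cell;*
3. *the phases of all vertices on any closed walk of $H(\gamma)$ lie in one cell, and this cell is an open interval if the walk has a strict arc.*

*Proof.* Infinitely many positions agree on the type and on the cell of each clock. Choose two of them far enough apart to obtain items 1 and 2. Each vertex of $H(\gamma)$ then has a well-defined cell. Cells are linearly ordered and do not decrease along arcs, so they are constant along a closed walk. A strict arc joins two different phases of the run, so it cannot lie within a cell that is a point. ∎

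**Lemma 9.** *A timed automaton has a trace with a rational period iff $\mathcal G$ has a good steady cycle. In that case it has a trace with rational times and an integer period.*

*Proof.* The times in a trace with a rational period have finitely many fractional parts. Let $D$ consist of these and $0$, and apply Lemma 8. The cell of a closed walk through a visible loop is a point, so the walk has no strict arc. Hence $\gamma$ is steady.

Conversely, let $\gamma$ be good and steady. Number the strongly connected components of $H(\gamma)$ as $0,\dots,m-1$, so that arcs never lead to a smaller number. The vertices tied with $z$ form a component that contains no strict arc and is entered by no arc from outside. We give it the number $0$.

Take a rational solution $f$ for the infinite path $\gamma^\omega$. For a vertex $v$ of its constraint graph that projects to component $k$, define
$$f'(v)=\begin{cases}(k+f(v))/m&\text{if component $k$ contains a strict arc,}\\ k/m&\text{otherwise.}\end{cases}$$

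We check that $f'$ is a solution. It is $0$ on the vertices $(i,z)$. An arc between different components is strict, since weak arcs come in opposite pairs, and $f'$ strictly increases along it because $f<1$. Within a component of the first kind, $f'$ orders the vertices as $f$ does. Within a component of the second kind, all arcs are weak and $f'$ is constant.

By steadiness, every visible loop lies in a component of the second kind. So each non-silent edge of $\gamma$ receives the same phase in every iteration.

Now take a path $\beta$ from an initial type to the start of $\gamma$, and a rational solution for it. Its last values are ordered like the first values of $f'$, and both tuples give $z$ the value $0$. So an increasing, piecewise linear bijection of $[0,1)$ with rational coefficients maps the former to the latter. Apply it to the whole solution for $\beta$, and continue with $f'$.

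This is a rational solution for $\beta\gamma^\omega$. By (1) it gives an accepting run with rational times. The sum of the jumps of $\gamma$ is a period of its trace. ∎

When nothing is hidden, irrational periods can be eliminated, even if several of them are present.

**Lemma 10.** *Suppose that a timed automaton has an accepting run in which the delays are bounded and the times of all edges lie in a finite union of arithmetic progressions. Then it has a trace with rational times and an integer period.*

*Proof.* We may assume that every clock other than $z$ is at most $K$ at every position. To arrange this, let each edge also reset the clocks that exceed $K$. The location records that they count as larger than $K$ until the original automaton resets them. This changes neither the traces nor the times of the edges.

Let $L$ bound the delays, and let $r$ be the number of progressions with irrational difference. Put $\Lambda=(r+1)(K+L+1)$. There is $\eta>0$ such that two distinct terms of one such progression, at distance at most $\Lambda$, have fractional parts differing by more than $\eta$.

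Let $D$ contain $0$, the finitely many fractional parts occurring in the other progressions, and enough further points to make every cell shorter than $\eta$. Apply Lemma 8 with $t_{i'}-t_i\ge\Lambda$.

Suppose that a closed walk of $H(\gamma)$ has a strict arc. Its cell is an open interval $J$. By Lemma 7, at every position from $i$ to $i'$ some clock has its phase in $J$. This clock is not $z$, so it was reset at most $K$ time units earlier. Since $J$ avoids $D$, the time of that reset belongs to a progression with irrational difference.

Consequently, every closed window of length $K+L$ inside $[t_i,t_{i'}]$ contains a term of such a progression with fractional part in $J$. The interval $[t_i,t_i+\Lambda]$ contains $r+1$ disjoint windows of this length. Two of the resulting terms belong to the same progression, which contradicts the choice of $\eta$.

So $\gamma$ is steady, and Lemma 9 applies. ∎

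**Theorem 3.** *If an MITL formula has a model in which every proposition is periodic, each with a period of its own, then it has a model in which all discontinuities are rational and all propositions have a common integer period.*

*Proof.* In the given model, the discontinuities of each proposition lie in a finite union of arithmetic progressions. Boolean connectives and $\mathbf U$ create no new discontinuities. Those of $\mathbf F_{(0,b)}\psi$ have the form $d$ or $d-b$, where $d$ is a discontinuity of $\psi$. So the same property holds for all formulae in the set $\Gamma$ of Lemma 1.

Sample the model at all these discontinuities and at all integers. By Lemma 1, this gives an accepting run of $\mathcal A_\phi$ to which Lemma 10 applies. The resulting trace describes the required model. ∎

### 4.3 Complexity

**Theorem 4.**

1. *It is PSPACE-complete to decide whether a timed automaton has a trace with some rational period. For automata without silent edges, this is equivalent to having any periodic trace, and remains PSPACE-complete.*
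2. *It is EXPSPACE-complete to decide, given $\phi$ and $O$, whether $\phi$ has a model whose observation has some rational period.*
3. *It is EXPSPACE-complete to decide whether $\phi$ has a model in which every proposition is periodic. The answer is the same whether or not a common period is required.*

*In positive instances there is a witness whose prefix and loop contain at most exponentially many observed events in item 1, and doubly exponentially many in items 2 and 3.*

*Proof.* By Lemma 9 we must find a good steady cycle. Guess a reachable type, and then guess a cycle from it one move at a time.

While doing so, keep a table indexed by pairs of vertices that belong to the first or the current position. For each pair, the table lists the kinds of walk that lead from one to the other in the constraint graph read so far. The *kind* of a walk consists of two bits, which tell whether it uses a strict arc and whether it uses a visible loop. A new move adds arcs only among the vertices of the current and the next position, so the table can be updated by a transitive closure computation.

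When the cycle closes, identify the two positions and take the closure once more. By Lemma 7, any closed walk that violates steadiness passes through the first position, so the table detects it.

The space used is polynomial in the number of clocks, the length of a location, and $\log K$. This gives PSPACE for automata. Applied to $\mathcal A_{\phi,O}$, it gives EXPSPACE for formulae, by Lemma 1(2). A shortest successful search repeats no configuration, which gives the bounds on witnesses. The equivalence in item 1 follows from Lemma 10. Item 3 reduces to item 2 with $O=AP$, by Theorem 3.

PSPACE-hardness follows from reachability [1]. Make all edges non-silent, and let the target lead to a new location that loops once per time unit and is the only accepting one.

For EXPSPACE-hardness we use satisfiability of LTL with operators $\mathbf X^n$, where $n\geq1$ is written in binary [4]. The formula
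$$g\wedge\mathbf G\big(g\Rightarrow\mathbf G_{(0,1)}\neg g\wedge\mathbf F_{(0,1]}g\big)$$
makes $g$ hold exactly at the integers. Translate $\mathbf X^n\psi$ as $\mathbf F_{(n-1,n]}(g\wedge\psi)$, and relativize until to $g$. If the LTL formula is unsatisfiable, so is its translation. Otherwise it has an ultimately periodic model, and its translation has a model in which all propositions share an integer period. ∎

## 5 Conclusions

This paper locates the limit of bounded searches for periodic behaviors of MITL specifications. If all propositions are observed, or if any rational period is acceptable and only those are sought, a doubly exponential bound suffices and the problem is no harder than satisfiability. If some propositions are hidden and the period is unrestricted, the problem lies outside the arithmetical hierarchy, and a formula can impose any $\Sigma^1_1$ condition on an irrational period.

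The construction also applies to systems driven by an external oscillator. By Theorem 2(3), one strictly periodic input makes timed verification highly undecidable for every irrational period, and hence for almost every period.

Several questions remain open. We have not characterized the rational parts of spectra, nor minimized the number of clocks or hidden propositions needed for undecidability. The reduction also keeps phases exactly, so it says nothing about semantics in which clocks may drift.

## References

[1] R. Alur, D. L. Dill (1994): A theory of timed automata. *Theoretical Computer Science* 126(2).

[2] R. Alur, T. Feder, T. A. Henzinger (1996): The benefits of relaxing punctuality. *Journal of the ACM* 43(1).

[3] R. Alur, L. Fix, T. A. Henzinger (1999): Event-clock automata: a determinizable class of timed automata. *Theoretical Computer Science* 211.

[4] R. Alur, T. A. Henzinger (1993): Real-time logics: complexity and expressiveness. *Information and Computation* 104(1).

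[5] B. Bérard, A. Petit, V. Diekert, P. Gastin (1998): Characterization of the expressive power of silent transitions in timed automata. *Fundamenta Informaticae* 36.

[6] M. M. Bersani, M. Rossi, P. San Pietro (2013): Deciding the satisfiability of MITL specifications. In: *GandALF 2013*. arXiv:1307.4469.

[7] S. Demri, D. D'Souza (2007): An automata-theoretic approach to constraint LTL. *Information and Computation* 205(3).

[8] T. Ferrère, O. Maler, D. Ničković, A. Pnueli (2019): From real-time logic to timed automata. *Journal of the ACM* 66(3).

[9] D. Figueira, P. Hofman, S. Lasota (2016): Relating timed and register automata. *Mathematical Structures in Computer Science* 26(6).

[10] T. A. Henzinger, P. W. Kopke, A. Puri, P. Varaiya (1998): What's decidable about hybrid automata? *Journal of Computer and System Sciences* 57(1).

[11] T. A. Henzinger, J.-F. Raskin, P.-Y. Schobbens (1998): The regular real-time languages. In: *ICALP 1998*.

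[12] E. Jeandel, P. Vanier (2015): Characterizations of periods of multi-dimensional shifts. *Ergodic Theory and Dynamical Systems* 35(2).

[13] P. Krčál, R. Pelánek (2005): On sampled semantics of timed systems. In: *FSTTCS 2005*, LNCS 3821.

[14] J. S. Miller (2000): Decidability and complexity results for timed automata and semi-linear hybrid automata. In: *HSCC 2000*, LNCS 1790.

[15] M. Minsky (1967): *Computation: Finite and Infinite Machines*. Prentice-Hall.

[16] A. Rabinovich (2007): Temporal logics with incommensurable distances are undecidable. *Information and Computation* 205(5).

[17] H. Rogers (1967): *Theory of Recursive Functions and Effective Computability*. McGraw-Hill.

[18] A. Rosenmann (2014): The timestamp of timed automata. arXiv:1412.5669.
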